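\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\Var}{\operatorname{Var}}

\title{Test for parameter change under bursts of outliers:\\ the exact tolerance of the density power divergence based approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song and Kang proved that the CUSUM of density power divergence scores converges to a Brownian bridge when the data contain no outliers. We let an adversary overwrite bursts of observations, paying a concave cost for the length of each burst. We find a necessary and sufficient condition on the cost under which their statistic for the clean data can be recovered from the contaminated data, so that both its null limit and its local power are retained. For $k$ bursts of total length $m$, the condition is $km=o(n)$. If the square roots of the burst lengths sum to at most $\Lambda_n$, it is $\Lambda_n=o(\sqrt{n/\log\log n})$, and at this boundary we determine the exact asymptotic maximin power. The results hold for i.i.d.\ and GARCH$(p,q)$ models.
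\end{abstract}

\section{Introduction}

Aberrant observations in a time series often come in groups. A market crash or a faulty instrument spoils a whole stretch of the record, and one record may contain short and long stretches of this kind. Such patches have long been studied in robust estimation; see Martin and Yohai (1986). They are especially awkward in change point analysis, because a patch itself resembles a change.

Song and Kang (2021) built a test for parameter change from the density power (DP) divergence of Basu et al.\ (1998). It generalizes the score tests of Horv\'ath and Parzen (1994) and Berkes et al.\ (2004). Their theorems give the null limit for clean data, and the robustness of the test is shown by simulation. Song (2025) proposed tests based on truncated residuals and gave conditions under which contamination leaves them unaffected. A CUSUM of bounded terms is insensitive to changes in $o(\sqrt n)$ of its terms, and $\sqrt n$ is the classical limit for scattered outliers (Huber (1965), Rieder (1994)). One burst much longer than $\sqrt n$, however, can make such a statistic diverge. Other robust procedures are due to Fearnhead and Rigaill (2019), Li and Yu (2021), Bhatt et al.\ (2022) and Tang et al.\ (2026). These concern detection and localization, rather than a null limit with power against changes of size $n^{-1/2}$.

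In this paper we determine how much contamination by bursts the theorems of Song and Kang can withstand. The positions, lengths and contents of the bursts may depend on the entire sample. We winsorize the DP scores at all time scales at once, and show that the resulting statistic agrees asymptotically with their statistic on the unobserved clean data whenever an explicit index $\rho_n$ tends to zero. This permits as many as $o(n)$ outliers. If $\rho_n$ does not tend to zero, no statistic has this property. Thus scattered outliers and bursts of one length are special cases of a single criterion, and mixing many lengths has a further price, which we compute exactly for square-root costs.

Several ingredients are borrowed. The winsorizing bounds are the envelopes in McShane's (1934) extension theorem, and their analysis uses the non-crossing argument from optimal transport with concave costs (McCann (1999)). Discretizing a pilot estimator is Le Cam's device. Averaging over dyadic scales to obtain an iterated logarithm is familiar from adaptive testing (Spokoiny (1996)).

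Section 2 presents the test and the results for i.i.d.\ data, and Section 3 treats GARCH models. Section 4 concludes. All proofs are in the Appendix.

\section{DP divergence based test under bursts of outliers}

Let $\{f_\theta:\theta\in\Theta\subset\mathbb R^d\}$ be densities on a Euclidean space. The DP loss is
\[
l_\alpha(x;\theta)=\int f_\theta^{1+\alpha}-\Big(1+\frac1\alpha\Big)f_\theta^\alpha(x)\quad(\alpha>0),\qquad l_0(x;\theta)=-\log f_\theta(x).
\]
The hypothesis $H_0$ is that the clean observations $X_1,\dots,X_n$ are i.i.d.\ with density $f_{\theta_0}$. We fix $\alpha\ge0$ and work under the conditions used by Song and Kang, including the one they add in order to estimate $K_\alpha$.
\begin{enumerate}
\item[\bf A1.] $\Theta$ is compact, and $\theta_0$ is an identifiable interior point.
\item[\bf A2.] $f_\theta$ and $\int f_\theta^{1+\alpha}$ depend continuously on $\theta$.
\item[\bf A3.] $E\sup_\theta|l_\alpha(X_1;\theta)|<\infty$.
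\item[\bf A4.] $\int f_\theta^{1+\alpha}$ may be differentiated twice under the integral.
\item[\bf A5.] Near $\theta_0$, the Hessian $\partial^2_\theta l_\alpha$ is continuous with an integrable envelope, and $\partial_\theta l_\alpha$ has a square integrable envelope.
\item[\bf A6.] $K_\alpha=E[\partial_\theta l_\alpha\,\partial_{\theta'}l_\alpha]$ and $J_\alpha=-E[\partial^2_\theta l_\alpha]$, evaluated at $\theta_0$, are nonsingular.
\end{enumerate}
Put $\psi_t=K_\alpha^{-1/2}\partial_\theta l_\alpha(X_t;\theta_0)$ and
\[
B_n(s)=\frac1{\sqrt n}\Big(\sum_{t\le ns}\psi_t-\frac{[ns]}n\sum_{t\le n}\psi_t\Big).
\]
The proofs of Theorems 1 and 2 of Song and Kang show that their standardized CUSUM process is $B_n+o_P(1)$ uniformly in $s$. Hence their statistic satisfies
\begin{equation}\label{SK}
T_n^\alpha=\sup_s|B_n(s)|^2+o_P(1),\qquad B_n\stackrel{w}{\longrightarrow}B_d^o,
\end{equation}
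where $B_d^o$ is a $d$-dimensional Brownian bridge and $|\cdot|$ is the Euclidean norm. Throughout, $T_n^\alpha$ and $B_n$ refer to the clean data.

We next describe the contamination. A burst of length $L$ costs $\phi_n(L)$. The function $\phi_n$ is nondecreasing and concave on $[0,\infty)$, with $\phi_n(0)=0$ and $\phi_n(n)\to\infty$; a jump at zero is allowed. For two samples $x,x'$, let
\[
\Delta_n(x,x')=\min\Big\{\sum_i\phi_n(|I_i|):\ \text{the integer intervals }I_i\text{ cover }\{t:x_t\ne x_t'\}\Big\}.
\]
This is a metric, and the intervals can be taken disjoint. We observe only $X^*=(X_1^*,\dots,X_n^*)$, which is called \emph{admissible} if $\Delta_n(X,X^*)\le1$. Nothing else is assumed about $X^*$. With $J=[\log_2n]$, define
\[
w_j=\frac{\sqrt{2^j/n}}{\phi_n(2^j)}\quad(0\le j\le J),\qquad
\rho_n=\max_i w_{(i)}\sqrt{\log(i+1)},
\]
where $w_{(1)}\ge w_{(2)}\ge\cdots$ are the $w_j$ in decreasing order.

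Our test depends on a strictly increasing function $g$ with $g(0)=0$ and on an integer $M=M_n$. Put $\nu=2^M$, $N=[n/(M\nu)]$ and $G(\ell)=g(\nu\ell)$. For real numbers $z=(z_1,\dots,z_N)$, set $Y_0=0$ and let $Y_t=Y_t(z)$ be the point nearest to $Y_{t-1}+z_t$ in the interval
\begin{equation}\label{Y}
\bigcap_{0\le v<t}\big[Y_v-G(t-v),\ Y_v+G(t-v)\big].
\end{equation}
Each summand is thus shrunk just enough for the partial sums to have modulus of continuity $G$. The statistic is computed from $X^*$ in three steps.
\begin{enumerate}
\item Let $\tilde\theta$ minimize the sum of the losses $l_\alpha(X_t^*;\theta)$, each truncated to $[-e^M,e^M]$, over a fixed maximal $1/M$-separated subset of $\Theta$.
\item Let $\chi_t^*$ be the projection of $\partial_\theta l_\alpha(X_t^*;\tilde\theta)$ onto the ball of radius $M$, and let $\tilde K=n^{-1}\sum_t\chi_t^*\chi_t^{*\prime}$. For a unit vector $u$, let $a(u)$ be a point of $M^{-1}\mathbb Z^d\cap[-M,M]^d$ nearest to $\tilde K^{-1/2}u$. Put $a(u)=0$ if $\tilde K$ is singular.
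\item Cut the first $MN\nu$ time points into $M$ segments, each made of $N$ blocks of length $\nu$. In segment $i$, let $z_1,\dots,z_N$ be the block sums of $a(u)'\chi_t^*$, and let $\hat c_i(u)$ be any root of $c\mapsto Y_N(z_1-c,\dots,z_N-c)$.
\end{enumerate}
A root exists by Lemma \ref{L1}. With $\bar c(u)=M^{-1}\sum_i\hat c_i(u)$, we define
\[
\hat B_n(s,u)=\frac N{\sqrt n}\sum_{i\le Ms}\{\hat c_i(u)-\bar c(u)\},\qquad
\hat T_n^\alpha=\sup_{0\le s\le1,\ |u|=1}\hat B_n(s,u)^2 .
\]

\begin{theorem}\label{T1}
Suppose that {\bf A1}--{\bf A6} hold and $\rho_n\to0$. Take
\[
g(L)=\sqrt{n\rho_n}\min_{0\le j\le J}\phi_n(2^j)\big\{(L/2^j)^{1/4}+L/2^j\big\},\qquad b=\min\{n,(2\rho_n)^{-1/2}\},
\]
and let $M\to\infty$ with $M=o(\log b)$. Then, under $H_0$,
\[
\sup_{X^*\ \mathrm{admissible}}\ \sup_{s,u}\big|\hat B_n(s,u)-u'B_n(s)\big|\stackrel P\longrightarrow0 .
\]
Consequently,
\begin{equation}\label{rec}
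\sup_{X^*\ \mathrm{admissible}}|\hat T_n^\alpha-T_n^\alpha|\stackrel P\longrightarrow0,
\end{equation}
and $\hat T_n^\alpha\stackrel d\longrightarrow\sup_s|B_d^o(s)|^2$ for every sequence of admissible contaminations.
\end{theorem}

Relation (\ref{rec}) carries over to every contiguous alternative, so no local power is lost. For the converse we add the usual regularity condition on the model.
\begin{enumerate}
\item[\bf A7.] $\theta\mapsto\sqrt{f_\theta}$ is continuously differentiable in $L^2$ near $\theta_0$, and the Fisher information $\I$ at $\theta_0$ is nonsingular.
\end{enumerate}
Write $|h|_\I=(h'\I h)^{1/2}$. For a fixed $s\in(0,1)$, let $P_{h_1,h_2}$ be the law of the clean data when the parameter is $\theta_0+h_1/\sqrt n$ for $1\le t\le ns$ and $\theta_0+h_2/\sqrt n$ afterwards. For a Borel set $A$ of samples, $\overline P_{h_1,h_2}(A)$ and $\underline P_{h_1,h_2}(A)$ denote the supremum and infimum of $P_{h_1,h_2}(X^*\in A)$ over admissible $X^*$. The level is $\gamma\in(0,1)$.

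\begin{theorem}\label{T2}
Suppose that {\bf A1}--{\bf A7} hold and $\limsup\rho_n>0$. There are constants $c,C>0$ and a subsequence with the following property. If rejection regions $A_n$ satisfy $\limsup\overline P_{0,0}(A_n)\le\gamma$, then along the subsequence
\[
\limsup P_{0,h}(X\in A_n)\le\gamma+Ce^{-c/|h|}\qquad\text{for all }h\neq0 .
\]
In particular, no statistic computed from $X^*$ satisfies (\ref{rec}).
\end{theorem}

\begin{remark}
Three examples illustrate the criterion.
\begin{itemize}
\item For $m$ scattered outliers, $\phi_n(L)=L/m$ and $\rho_n\asymp m/\sqrt n$. This is the classical threshold.
\item The cost $\phi_n(L)=(1/k+L/m)/2$, where $1\le k\le m=o(n)$, admits any $k$ bursts of total length $m$. Here $\rho_n\asymp\sqrt{km/n}$.
\item The constraint $\sum_i|I_i|^{1/2}\le\Lambda_n=o(\sqrt n)$ gives $\rho_n\asymp\Lambda_n\sqrt{\log\log n/n}$.
\end{itemize}
In general, $\rho_n\to0$ means that $\sum_j\exp(-\varepsilon/w_j^2)\to0$ for all $\varepsilon>0$. This has the form of the Chibisov--O'Reilly criterion for weighted empirical processes; see Cs\"org\H o and Horv\'ath (1993).
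\end{remark}

\begin{remark}
The original statistic has to be modified. In the $N(\theta,1)$ model with $\alpha>0$, replace the first $L$ observations by $\theta_0+1$, where $\sqrt n\ll L\ll n$. The minimum DP divergence estimator remains consistent, so the first $L$ scores have a sum of order $L$. The unmodified test then rejects with probability tending to one.
\end{remark}

For the third example we can describe the boundary case exactly. Let $\Phi$ be the standard normal distribution function and $z_\gamma=\Phi^{-1}(1-\gamma)$.

\begin{theorem}\label{T3}
Suppose that {\bf A1}--{\bf A7} hold, and let $\phi_n(L)=\sqrt L/\Lambda_n$ with
\[
\Lambda_n=r\sqrt{\frac n{8\log\log n}},\qquad r>0 .
\]
Fix $\eta>0$ and put $a_n=\sqrt{(2+2\eta)\log\log n}$. Take $g(L)=\min\{a_n\sqrt L,(a_nnL)^{1/4}\}$ and $b=a_n^{1/4}$, and let $M\to\infty$ with $M=o(\log b)$.

(i) Under $H_0$, uniformly in $s$, $u$ and admissible $X^*$,
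\[
|\hat B_n(s,u)-u'B_n(s)|\le(1+\eta)\,r\max(s,1-s)+o_P(1).
\]

(ii) Fix $s\in(0,1)$. If $\limsup\overline P_{h,h}(A_n)\le\gamma$ for every $h$, then
\[
\limsup\underline P_{h_1,h_2}(A_n)\le
\Phi\Big(\sqrt{s(1-s)}\Big\{|h_2-h_1|_\I-\frac{2r}{\min(s,1-s)}\Big\}_+-z_\gamma\Big).
\]

(iii) Let $\alpha=0$, and let $u$ be the direction of $\I^{1/2}(h_2-h_1)$. The regions
\[
A_n=\big\{\hat B_n(s,u)>z_\gamma\sqrt{s(1-s)}+(1+\eta)r\max(s,1-s)\big\}
\]
satisfy the level condition in (ii), and
\[
\liminf\underline P_{h_1,h_2}(A_n)\ge
\Phi\Big(\sqrt{s(1-s)}\Big\{|h_2-h_1|_\I-\frac{2(1+\eta)r}{\min(s,1-s)}\Big\}-z_\gamma\Big).
\]
\end{theorem}

As $\eta$ is arbitrary, the bound in (ii) is the exact maximin power envelope.

\begin{remark}
When the location and direction of the change are unknown, one can reject if $|\hat B_n(s,u)|>c_\gamma+(1+\eta)r\max(s,1-s)$ for some $(s,u)$. Here $c_\gamma$ is the upper $\gamma$-quantile of $\sup_s|B_d^o(s)|$. By (i), this test has asymptotic level at most $\gamma$ for every $\alpha\ge0$.
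\end{remark}

\section{DP divergence based test for GARCH models}

Now let the clean data follow
\[
X_t=\sigma_t\epsilon_t,\qquad \sigma_t^2=\omega+\sum_{i=1}^p\alpha_iX_{t-i}^2+\sum_{j=1}^q\beta_j\sigma_{t-j}^2,
\]
where $\theta=(\omega,\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)'$, $p\ge1$ and $d=p+q+1$. Write $\mathcal A_\theta(z)=\sum_i\alpha_iz^i$ and $\mathcal B_\theta(z)=1-\sum_j\beta_jz^j$. We adopt the setting of Section 3 of Song and Kang.
\begin{enumerate}
\item[\bf G1.] $\Theta\subset(0,\infty)\times[0,\infty)^{p+q}$ is compact, $\sup_\Theta\sum_j\beta_j<1$, and $\theta_0$ is an interior point.
\item[\bf G2.] $\mathcal A_{\theta_0}$ and $\mathcal B_{\theta_0}$ are coprime.
\item[\bf G3.] The $\epsilon_t$ are i.i.d.\ $N(0,1)$, and the model with parameter $\theta_0$ is strictly stationary.
\end{enumerate}
The loss, due to Lee and Song (2009), is
\[
l_\alpha(X_t;\theta)=\sigma_t^{-\alpha}(\theta)\Big\{\frac1{\sqrt{1+\alpha}}-\Big(1+\frac1\alpha\Big)\exp\Big(-\frac{\alpha X_t^2}{2\sigma_t^2(\theta)}\Big)\Big\}
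\]
for $\alpha>0$, and $X_t^2/\sigma_t^2(\theta)+\log\sigma_t^2(\theta)$ for $\alpha=0$. Here
\[
\sigma_t^2(\theta)=\frac\omega{\mathcal B_\theta(1)}+\sum_{k\ge1}c_k(\theta)X_{t-k}^2,\qquad\sum_kc_k(\theta)z^k=\frac{\mathcal A_\theta(z)}{\mathcal B_\theta(z)} .
\]
Define $K_\alpha$, $J_\alpha$, $\psi_t$ and $B_n$ from this loss, and let $\I$ be the Fisher information per observation. The three matrices are nonsingular, and (\ref{SK}) holds for the GARCH statistic by the proof of Theorem 3 of Song and Kang. For $\alpha=0$, see Berkes et al.\ (2004).

To compute $\hat B_n$ we keep only the lags $k\le M$ in $\sigma_t^2(\theta)$ and set $X_t^*=0$ for $t\le0$. An outlier of any size then affects at most $M+1$ scores. If $\alpha=0$, Step 1 is carried out with the bounded loss $l_1$. Under $P_{h_1,h_2}$, the process is stationary with parameter $\theta_0$ up to time zero.

\begin{theorem}\label{T4}
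Theorems \ref{T1}, \ref{T2} and \ref{T3} hold for the GARCH$(p,q)$ model, with {\bf G1}--{\bf G3} in place of {\bf A1}--{\bf A7}.
\end{theorem}

\section{Concluding remark}

The null limit and the local power of the DP divergence based test can be retained under bursts of outliers exactly when $\rho_n\to0$. The results are asymptotic. The procedure takes the cost $\phi_n$ as an input, the integer $M$ grows very slowly, and we have not studied tuning in finite samples. In the GARCH model the outliers overwrite observations. Innovation outliers, which feed back into the true volatility, are not covered.

\section{Appendix}

The proofs treat both models together, so they also prove Theorem \ref{T4}. The constants $c,C>0$ and $\zeta\in(0,1)$ may change from line to line. We write $x\lesssim y$ for $x\le Ce^{CM}y$, and note that $e^{CM}=b^{o(1)}$. The $L^p$ norm is $\|\cdot\|_p$, and $|z|_1=\sum_k|z_k|$. Let $\xi_t=X_t$ in the i.i.d.\ model and $\xi_t=\epsilon_t$ in the GARCH model. For a function $f_t$ of $\xi_t,\xi_{t-1},\dots$, put $f_t^{(m)}=E[f_t\mid\xi_t,\dots,\xi_{t-m+1}]$.

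Both choices of $g$ are strictly increasing and strictly concave, and $g(L)/L^{1/4}$ is nondecreasing. Let $b_j=\inf\{g(L)/\sqrt L:2^j\le L<2^{j+1},\,L\le n\}$. Then, taking $\eta=1$ in Theorem \ref{T1},
\begin{equation}\label{g}
\min_jb_j\ge b\to\infty,\qquad\sum_{j=0}^J\exp\{-b_j^2/(2+\eta)\}=O(1/b).
\end{equation}
Indeed, in Theorem \ref{T1} we have $b_j^2\ge\min_k\rho_nw_k^{-2}\max\{1,2^{(|j-k|-1)/2}\}$ and $\rho_nw_{(i)}^{-2}\ge\log(i+1)/\rho_n$. The sum is therefore $O(e^{-c/\rho_n})$. In Theorem \ref{T3} it is at most $(J+1)(\log n)^{-(2+2\eta)/(2+\eta)}+Ce^{-cb^2}$.

We begin with the deterministic properties of (\ref{Y}). Let $Y_{v,t}=Y_{t-v}(z_{v+1},\dots,z_t)$ be the sum restarted at $v$. Call $(v,t]$ \emph{tight} if $v<t$ and $|Y_t-Y_v|=G(t-v)$.

\begin{lemma}\label{L1}
(a) $Y_t-Y_{t-1}$ lies between $0$ and $z_t$, and $Y_N$ is continuous and nondecreasing in each $z_t$. For disjoint intervals $I_i$,
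\[
|Y_N(z)-Y_N(z')|\le2\sum_iG(|I_i|)+\sum_{t\notin\cup I_i}|z_t-z_t'| .
\]
(b) If $v\le v'\le t'\le t$, then $|Y_{v,t}-Y_{v',t'}|\le G(v'-v)+G(t-t')$.

\noindent(c) If $k$ lies in no tight interval, then $Y_k=Y_{k-1}+z_k$ and $Y_N=Y_k+Y_{k,N}$.

\noindent(d) If $(v,t]$ is tight, then $|Y_{v,t}|=G(t-v)$.
\end{lemma}

\begin{proof}
(a) By induction, $|Y_t-Y_v|\le G(t-v)$. Since $G$ is strictly increasing, $Y_{t-1}$ is an interior point of (\ref{Y}). Also, $Y_t$ is the median of $Y_{t-1}+z_t$ and the two endpoints of (\ref{Y}), all of which are continuous and nondecreasing in $Y_0,\dots,Y_{t-1},z_t$. This proves the first sentence. It also shows that $\delta_t=\max_{v\le t}|Y_v(z)-Y_v(z')|$ satisfies $\delta_t\le\delta_{t-1}+|z_t-z_t'|$. The modulus gives $\delta_t\le\delta_v+2G(t-v)$. Use the second bound across each $I_i$ and the first elsewhere.

(b) Setting the inputs in $(v,v']$ to zero turns $Y_{v,t'}$ into $Y_{v',t'}$. The two paths differ by at most $G(v'-v)$ up to time $v'$, and their maximal difference does not grow afterwards. Finally, $|Y_{v,t}-Y_{v,t'}|\le G(t-t')$.

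(c) Removing constraints that are slack at a projection does not change the projection. Induction therefore gives
\begin{equation}\label{restart}
Y_t-Y_v=Y_{v,t}\quad\text{if no }(v',t']\text{ with }v'<v<t'\le t\text{ is tight},
\end{equation}
and (c) follows.

(d) We first show that tight intervals do not cross. Suppose that $(v',t']$ and $(v,t]$ are tight, with $v'<v<t'<t$. If the two increments have the same sign, adding them gives
\[
G(t'-v')+G(t-v)\le G(t-v')+G(t'-v),
\]
which contradicts strict concavity. If the signs differ, subtracting them gives $G(t'-v')+G(t-v)\le G(v-v')+G(t-t')$, which contradicts monotonicity.

Now let, say, $Y_t=Y_v+G(t-v)$. By (\ref{restart}), the restarted path agrees with $Y-Y_v$ up to time $t-1$. Since $Y_t$ is the upper endpoint of (\ref{Y}), we have $Y_{t-1}+z_t\ge Y_t$. The restarted interval, shifted by $Y_v$, has the same upper endpoint. Hence $Y_{v,t}=G(t-v)$.
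\end{proof}

On clean data the winsorized sum is almost linear. Winsorizing skewed scores creates a drift, which is absorbed by the constant $c^*$ below.

\begin{lemma}\label{L2}
Let $f_t$ be a real function of $\xi_t,\xi_{t-1},\dots$, the same for all $t$ but possibly depending on $n$. Let $z_k$ be its consecutive block sums of length $\nu$. Suppose that
\[
|f_t|\le CM^C,\qquad\|f_t-f_t^{(m)}\|_4\le CM^C\zeta^m,\qquad\Var z_1\le(1+o(1))\nu .
\]
Then there is a nonrandom $c^*$ such that, uniformly in $|c-c^*|\le M\sqrt n/N$,
\[
\Big\|Y_N(z-c)-\sum_{k\le N}(z_k-Ez_k)+N(c-c^*)\Big\|_2\lesssim b^{-1/8}\sqrt N .
\]
\end{lemma}

\begin{proof}
Put $\mu_\ell(c)=EY_\ell(z-c)$. Group the $\xi_t$ into the same blocks as the $f_t$, with all $t\le0$ forming block $0$. Let $z^{[i]}$ be obtained by resampling block $i$. The assumptions give
\begin{equation}\label{dep}
\sum_{k>i}\|z_k-z_k^{[i]}\|_4\le CM^C=o(\sqrt\nu),\qquad\sum_k\|z_k-z_k^{[i]}\|_4\lesssim1 .
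\end{equation}
By Lemma \ref{L1}(a) and the Efron--Stein inequality, $\Var Y_\ell(z-c)\lesssim\ell$.

\emph{Step 1: nearly tight intervals are rare.} Fix $\varepsilon>0$, small in terms of $\eta$. Let $N'\le N$ and $c$ satisfy
\begin{equation}\label{mean}
|\mu_\ell(c)|\le4\sqrt{b\ell}\qquad(\ell\le N').
\end{equation}
Let $\mathcal N_k$ be the event that $|Y_{v,t}(z-c)|\ge(1-\varepsilon)G(t-v)$ for some $0\le v<k\le t\le N'$. We claim that
\begin{equation}\label{rare}
P(\mathcal N_k)\le Cb^{-1/2}.
\end{equation}
If $2^i\le t-v<2^{i+1}$, move $v$ and $t$ inwards to multiples $v',t'$ of $\max(1,[\varepsilon^42^i])$. Since $G(\varepsilon^4\ell)\le\varepsilon G(\ell)$, Lemma \ref{L1}(b) gives $|Y_{v',t'}|\ge(1-3\varepsilon)G(t'-v')$. For each $i$ there are $O(\varepsilon^{-8})$ such pairs, and $t'-v'\ge2^{i-1}$. Moreover, $|\mu_\ell|\le\varepsilon G(\ell)$ for large $n$. By stationarity, it remains to bound
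\[
p_\ell=P\{|Y_\ell-\mu_\ell|\ge(1-4\varepsilon)G(\ell)\}.
\]
Let $L=\nu\ell\in[2^j,2^{j+1})$. If $L<b$, Chebyshev's inequality gives $p_\ell\lesssim b^{-2}$, and there are $O(\log b)$ such scales.

If $L\ge b$, replace $f_t$ by $f_t^{(m)}$ with $m=\lceil\log^2L\rceil$. This changes $Y_\ell$ by $O(1/L)$ in $L^1$, and it preserves (\ref{dep}) and the bound on $\Var z_1$. Reveal the blocks of $\xi$ one at a time. The martingale differences of $Y_\ell$ are now bounded by $A=L^{o(1)}$. For $i\ge1$, the conditional variance of the $i$th difference is at most
\[
V_i=\tfrac12E\Big[\Big(\sum_{k\ge i}|z_k-z_k^{[i]}|\Big)^2\,\Big|\,\text{blocks before }i\Big].
\]
We have $\frac12E(z_i-z_i^{[i]})^2\le\Var z_i$, so (\ref{dep}) gives $EV_i\le(1+o(1))\nu$. The $V_i$ are $m$-dependent and bounded by $L^{o(1)}$. By Chebyshev's inequality, the total conditional variance exceeds $V=(1+\varepsilon)L$ with probability at most $L^{-1+o(1)}$.

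Freedman's (1975) inequality bounds the probability of a deviation $x$, jointly with total conditional variance at most $V$, by $2\exp\{-x^2/(2V+2Ax)\}$. Take $x=(1-5\varepsilon)\min(b_j,L^{1/8})\sqrt L$. For small $\varepsilon$ we obtain
\[
p_\ell\le2\exp\{-b_j^2/(2+\eta)\}+CL^{-1/2}.
\]
Summing over the scales and using (\ref{g}) proves (\ref{rare}).

\emph{Step 2: the mean is nearly proportional to the length.} Assume (\ref{mean}). By Lemma \ref{L1}(c) and (d), $Y_{k+\ell}=Y_k+Y_{k,k+\ell}$ outside $\mathcal N_k$. All three terms have $L^2$ norm at most $C\sqrt{b(k+\ell)}$. The Cauchy--Schwarz inequality gives
\[
|\mu_{k+\ell}-\mu_k-\mu_\ell|\le\delta\sqrt{k+\ell}\quad(k+\ell\le N'),\qquad\delta=Cb^{1/4}.
\]
Put $e_\ell=\mu_\ell-\ell\mu_{N'}/N'$ and $e=\max_{\ell\le N'}|e_\ell|/\sqrt\ell$. For $\ell\le N'/2$, comparison with $e_{2\ell}$ gives $|e_\ell|\le(e+\delta)\sqrt{\ell/2}$. For $\ell>N'/2$, we have $|e_\ell|\le|e_{N'-\ell}|+\delta\sqrt{2\ell}$, and the previous bound applies to $e_{N'-\ell}$. Hence $e\le(e+3\delta)/\sqrt2$, and so
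\begin{equation}\label{lin}
|\mu_\ell-\ell\mu_{N'}/N'|\le Cb^{1/4}\sqrt\ell\qquad(\ell\le N').
\end{equation}

\emph{Step 3: choice of $c^*$.} Let $\mathcal C_k=\{c:|\mu_\ell(c)|\le\sqrt{b\ell}\text{ for all }\ell\le k\}$. These are nested closed intervals, because each $\mu_\ell$ is continuous and nonincreasing. Since $|z_1|\lesssim1$ and $G(1)\ge b$, the set $\mathcal C_1$ is nonempty and $|z_t-c|\le3\sqrt b$ on it.

Suppose that $\mathcal C_k=[c_-,c_+]$ is nonempty. By Lemma \ref{L1}(a), condition (\ref{mean}) holds on $\mathcal C_k$ with $N'=\min(k+1,N)$. At the left endpoint, $\mu_\ell(c_-)=\sqrt{b\ell}$ for some $\ell\le k$. Thus (\ref{lin}) gives $\mu_{N'}(c_-)\ge\frac12\sqrt{bN'}$. Likewise $\mu_{N'}(c_+)\le-\frac12\sqrt{bN'}$. So $\mu_{N'}$ has a zero in $\mathcal C_k$, and $\mathcal C_{N'}$ is nonempty.

By induction, $\mathcal C_N$ contains a zero $c^*$ of $\mu_N$. As $\mu_N$ is $N$-Lipschitz, the endpoint bounds for $k=N$ show that $\mathcal C_N$ contains all $c$ with $|c-c^*|\le\frac12\sqrt{b/N}$. This includes the range in the lemma.

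\emph{Step 4: linearization.} Let $c\in\mathcal C_N$, $N'=N$ and $R(z)=Y_N(z)-\sum_kz_k$. Suppose that $|z-z'|_1\le\varepsilon G(1)$, and pass from $z-c$ to $z'-c$ one coordinate at a time. Outside $\mathcal N_k$, Lemma \ref{L1}(a) and (d) show that $k$ lies in no tight interval of any intermediate sequence. By Lemma \ref{L1}(c), changing coordinate $k$ then leaves $R$ unchanged. Therefore
\begin{equation}\label{R}
|R(z-c)-R(z'-c)|\le2\sum_k|z_k-z_k'|\,1_{\mathcal N_k}.
\end{equation}
If $|z-z'|_1>\varepsilon G(1)$, the left side is at most $2|z-z'|_1^2/(\varepsilon G(1))$. Take $z'=z^{[i]}$. The Efron--Stein and H\"older inequalities, with (\ref{dep}) and (\ref{rare}), give $\Var R(z-c)\lesssim Nb^{-1/4}$.

Applying (\ref{R}) to small changes of $c$ shows that $ER(z-c)$ is $CNb^{-1/2}$-Lipschitz on $\mathcal C_N$. Hence $|\mu_N(c)+N(c-c^*)|\le CNb^{-1/2}|c-c^*|$. These two bounds prove the lemma.
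\end{proof}

Let $\chi_t(\theta)$ be the projected gradient of Step 2 of the procedure, evaluated at $\theta$ on the stationary clean process.

\begin{lemma}\label{L3}
Under $H_0$ the following hold.

\noindent(a) $\sup_\theta\|\chi_t(\theta)-\chi_t^{(m)}(\theta)\|_4\le CM\zeta^m$.

\noindent(b) Let $\theta_n$ be nonrandom with $|\theta_n-\theta_0|\le C/M$, and put $d_t=\chi_t(\theta_n)-K_\alpha^{1/2}\psi_t$. Then $\|d_t\|_2\to0$ and
\[
\sup_{k\ge1}k^{-1/2}\Big\|\max_{k'\le k}\Big|\sum_{t\le k'}(d_t-Ed_t)\Big|\Big\|_2\to0 .
\]
(c) With probability tending to one, $|\tilde\theta-\theta_0|\le C/M$ and $\tilde K=K_\alpha+o(1)$, uniformly over all $X^*$ that differ from $X$ in $O(n/b)$ places.
\end{lemma}

\begin{proof}
In the i.i.d.\ model (a) is trivial, and (b) follows from {\bf A5}, dominated convergence and Doob's inequality.

In the GARCH model, the state $\mathbf x_t=(X_t^2,\dots,X_{t-p+1}^2,\sigma_t^2,\dots,\sigma_{t-q+1}^2)'$ satisfies $\mathbf x_t=\mathbf A_t\mathbf x_{t-1}+\mathbf b_t$, where $(\mathbf A_t,\mathbf b_t)$ depends on $\epsilon_t$ and the parameter. By {\bf G3} the top Lyapunov exponent is negative (Bougerol and Picard (1992)). Hence $E|\mathbf A_k\cdots\mathbf A_1|^\iota<1$ for some $k$ and some $\iota\in(0,1)$. By continuity this persists when the parameters vary with $t$ in a small neighborhood of $\theta_0$. In all these cases,
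\begin{equation}\label{contr}
E|\mathbf A_{t+k}\cdots\mathbf A_{t+1}|^\iota\le C\zeta^k,\qquad E|\mathbf x_t|^\iota\le C .
\end{equation}
Truncating the series for $\mathbf x_t$ thus approximates $X_t^2$ by a nonnegative function of $m$ innovations, with an error whose $\iota$th moment is $O(\zeta^m)$.

The $c_k(\theta)$ and their derivatives are $O(\zeta_0^k)$ for some $\zeta_0<1$, and the fitted variances are bounded below. Regard the loss and its gradient as functions of $y=(X_t^2,X_{t-1}^2,\dots)$, with the norm $\sum_k\zeta_0^k|y_k|$. On the nonnegative part of a ball of radius $x\ge1$ they are $Cx^C$-Lipschitz, uniformly in $\theta$ and in the number of lags. Markov's inequality, with $x=e^{cm}$ and $c$ small, now gives (a). It gives the same bound for the loss when $\alpha>0$. It also shows that dropping the lags beyond $M$ changes these quantities by at most $CM\zeta^M$ in $L^4$.

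Near $\theta_0$, the gradient of the GARCH loss has an envelope in $L^3$ and the Hessian has one in $L^1$. See the proofs of Lemmas 2 and 3 of Song and Kang, and Francq and Zako\"\i an (2004) for $\alpha=0$. Hence $\|d_t\|_1=O(1/M)$ and $\|d_t\|_3=O(1)$, so $\|d_t\|_2=O(M^{-1/4})$. Write
\[
d_t-Ed_t=\sum_{j\ge0}\big(E[d_t\mid\xi_{t-j},\xi_{t-j-1},\dots]-E[d_t\mid\xi_{t-j-1},\dots]\big).
\]
Since $\psi_t$ is a martingale difference, the $j$th term has $L^2$ norm at most $C\min(M^{-1/4},M\zeta^j)$. These bounds sum to $o(1)$. Doob's inequality, applied for each $j$, proves (b).

For (c), let $Q(\theta)$ be the expectation of the untruncated loss used in Step 1 of the procedure. It is continuous, and it has a unique minimum at $\theta_0$ with a nonsingular Hessian. For GARCH this is shown by Lee and Song (2009). Thus $Q(\theta)-Q(\theta_0)\asymp|\theta-\theta_0|^2$ on $\Theta$.

Let $Q_M$ be the expected loss after truncation. The grid has $O(M^d)$ points. By Chebyshev's inequality, the averaged criterion differs from $Q_M$ on the grid by $o_P(M^{-2})$, the contribution of the outliers being $\lesssim1/b$. For GARCH, $\sup|Q_M-Q|=O(M\zeta^M)$. In the i.i.d.\ model, $Q_M\to Q$ uniformly by {\bf A3}. Near $\theta_0$, the difference $Q_M-Q$ is $O(e^{-M/2})$-Lipschitz, by {\bf A3}, {\bf A5} and the Cauchy--Schwarz inequality.

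In both models $\tilde\theta$ is therefore consistent. Comparison with the grid point nearest to $\theta_0$ then gives $Q(\tilde\theta)-Q(\theta_0)\le CM^{-2}$. So $\tilde\theta$ is one of the $O(1)$ grid points within $C/M$ of $\theta_0$. At each of these, (a), (b) and Chebyshev's inequality give the claim on $\tilde K$.
\end{proof}

\noindent{\bf Proof of Theorems \ref{T1} and \ref{T3}(i).}
By concavity, the number of outliers is at most $n/\phi_n(n)$. This is $O(n/b)$ in both theorems, so Lemma \ref{L3}(c) applies. With probability tending to one, every pair $(\tilde\theta,a(u))$ belongs to a nonrandom list of $O(M^C)$ pairs $(\theta,a)$. The list contains $O(1)$ values of $\theta$, each within $C/M$ of $\theta_0$, and $a'K_\alpha a=1+o(1)$ on it. By Lemma \ref{L3}, Lemma \ref{L2} applies to $f_t=a'\chi_t(\theta)$ for each pair. By stationarity, $c^*$ is the same for all segments.

Let $S_i$ be the sum of $f_t-Ef_t$ over segment $i$. Apply Lemma \ref{L2} and Chebyshev's inequality on a grid of values $c$ with mesh $M^{-3}\sqrt n/N$, and then use monotonicity in $c$. With probability tending to one, the clean data satisfy
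\begin{equation}\label{unif}
|Y_N(z-c)-S_i+N(c-c^*)|\le2M^{-3}\sqrt n\qquad(|c-c^*|\le M\sqrt n/N)
\end{equation}
for all pairs and all segments. By Lemma \ref{L3}(b), we may also assume that $|S_i|\le M\sqrt n/2$.

Let $L_{i1},L_{i2},\dots$ be the lengths of the parts of the bursts that fall in segment $i$. Such a part contains at most $L_{ik}/\nu$ whole blocks, and it alters at most $2\nu+M$ other scores. At most $M$ further scores are affected by earlier segments or by initial values. We have $g(L_{ik})\ge b$. Hence, by Lemma \ref{L1}(a), contamination changes $Y_N(z-c)$ for every $c$ by at most
\[
e_i=(2+o(1))\sum_kg(L_{ik})+Ce^{CM}.
\]

In Theorem \ref{T1}, $g(L)\le4\sqrt{n\rho_n}\,\phi_n(L)$ for $1\le L\le n$. Thus $\sum_ie_i\le CM\sqrt n/b+CMe^{CM}=o(\sqrt n)$.

In Theorem \ref{T3}, each burst has length at most $\Lambda_n^2$, so that $g(L)\le C\sqrt n/b$. Cutting at the ends of the segments creates at most $M$ extra parts. Thus
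\[
\sum_ie_i\le2a_n\Lambda_n+o(\sqrt n)\le(1+\eta)r\sqrt n+o(\sqrt n).
\]

In both cases (\ref{unif}) and monotonicity show that every root satisfies
\[
|N(\hat c_i-c^*)-S_i|\le e_i+3M^{-3}\sqrt n .
\]
The constant $c^*$ cancels in $\hat B_n(s,u)$, and each of these errors enters with a coefficient of size at most $n^{-1/2}\{\max(s,1-s)+1/M\}$. The centered partial sums of the $S_i/\sqrt n$ equal $u'B_n(s)+o_P(1)$ uniformly. This follows from Lemma \ref{L3}(b), the relation $a(u)=K_\alpha^{-1/2}u+o(1)$, and the asymptotic equicontinuity of $B_n$. Both process bounds are proved, and (\ref{rec}) follows from (\ref{SK}). \hfill$\Box$

\medskip
We turn to the lower bounds. Let $U_t$ be the likelihood score at $\theta_0$, conditional on the past in the GARCH model. Fix $h_1,h_2$, a vector $e$ with $|e|_\I=1$, and one of the two regimes. Denote its set of times by $\mathcal T$ and its proportion of the sample by $\bar s$. For $\lambda$ in a bounded interval, let $P_\lambda$ be obtained from $P_{h_1,h_2}$ by adding $\lambda e/\sqrt n$ to the parameter on $\mathcal T$.

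\begin{lemma}\label{L4}
(a) Under $P_{0,0}$,
\[
\log\frac{dP_{h_1,h_2}}{dP_{0,0}}=\frac1{\sqrt n}\Big(\sum_{t\le ns}h_1'U_t+\sum_{t>ns}h_2'U_t\Big)-\frac{s|h_1|_\I^2+(1-s)|h_2|_\I^2}2+o_P(1).
\]
(b) $P_\lambda$ can be realized with a filtration $(\F_t)$ to which $X$ is adapted, and with stationary ergodic martingale differences $u_t$ of variance one, whose conditional laws do not depend on $n$ or $\lambda$. Uniformly in $\lambda$ and in measurable $F$ with $|F|\le1$,
\begin{equation}\label{der}
\frac d{d\lambda}E_\lambda F(X)=E_\lambda[F(X)W]+o(1),\qquad W=\frac1{\sqrt n}\sum_{t\in\mathcal T}u_t .
\end{equation}
(c) Let $\pi_{t,k}$ be the total variation distance between the conditional law of $(X_v)_{t+k<v\le n}$ given $\F_t$ and its unconditional law. Then $E_\lambda\pi_{t,k}\le C\zeta^k$.
\end{lemma}

\begin{proof}
In the i.i.d.\ model, (a) is Theorem 7.2 of van der Vaart (1998), applied to each regime, and (c) is trivial. For (b), couple each $X_t$ maximally with a draw from $f_{\theta_0}$, and let $u_t$ be $e'$ times the score of that draw. By {\bf A7}, the derivative in (\ref{der}) is the expectation of $F$ times the actual score. Each actual score in the direction $e$ converges to $u_t$ in probability, and its second moment converges as well. It therefore converges in $L^2$, and (\ref{der}) follows by independence.

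In the GARCH model we condition on the observations up to time zero. Then $\sigma_t^2$ is a series of nonnegative monomials in the parameters, each multiplied by $1$ or by some $X_{t-k}^2$. The monomials at lag $k$ have degree at most $k+1$ and total size $O(\zeta^k)$, and all parameters are bounded away from zero. Split the series at a large multiple of $\ell_t=\log(3+\sum_k\zeta^{k/2}X_{t-k}^2)$. This shows that the derivatives with respect to $(h_1,h_2)$, with the observations held fixed, satisfy
\[
|\partial^i\sigma_t^2|/\sigma_t^2\le C(\ell_t/\sqrt n)^i,\qquad i=1,2 .
\]
By (\ref{contr}), every moment of $\ell_t$ is uniformly bounded.

Let $r_t$ be the logarithm of the ratio of the conditional variances under $P_{h_1,h_2}$ and $P_{0,0}$. Under $P_{0,0}$ we have $\max_t|r_t|=o_P(1)$, and the log likelihood ratio is
\[
\sum_t\big\{\tfrac12(\epsilon_t^2-1)r_t-\tfrac14\epsilon_t^2r_t^2+O(\epsilon_t^2|r_t|^3)\big\}.
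\]
The displayed bounds allow $r_t$ to be replaced by its linear term. That term equals $h_i'\partial_\theta\log\sigma_t^2(\theta_0)/\sqrt n$ in regime $i$, up to an error that decays geometrically from the start of the regime. The ergodic theorem gives (a).

For (b), let $\F_t$ be generated by the innovations. Let $u_t=e'U_t$ be computed from the stationary process with parameter $\theta_0$ driven by the same innovations. By (\ref{contr}), the difference between the two state processes tends to zero in probability, uniformly in $t$ and $\lambda$. The actual scores $\frac12(\epsilon_t^2-1)\sqrt n\,\partial_\lambda\sigma_t^2/\sigma_t^2$ are martingale differences with bounded fourth moments. Except at $o(n)$ times near the ends of $\mathcal T$, they differ from $u_t1_{\{t\in\mathcal T\}}$ by $o(1)$ in probability, and hence in $L^2$. Orthogonality gives (\ref{der}).

For (c), start the model from two states $\mathbf x,\mathbf x'$. Along a common path of observations, the conditional variances $j$ steps later differ by at most $C\zeta^j|\mathbf x-\mathbf x'|$. The Kullback--Leibler divergence between the two laws of the path is thus at most $C|\mathbf x-\mathbf x'|^2$. By Pinsker's inequality, their total variation distance is at most $C|\mathbf x-\mathbf x'|$. Now run $\mathbf x_t$ and an independent copy $\mathbf x_t'$ for $k$ steps with common innovations. We obtain
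\[
E\pi_{t,k}\le E\min\{1,C|\mathbf A_{t+k}\cdots\mathbf A_{t+1}||\mathbf x_t-\mathbf x_t'|\}\le C\zeta^k.\qedhere
\]
\end{proof}

The last lemma shows that bursts can imitate a change of parameter.

\begin{lemma}\label{L5}
Let $A_n$ be Borel sets and $\lambda_1>0$.

\noindent(a) If $\max_jw_j\ge c_0>0$, then $P_{\lambda_1}(X\in A_n)\le\overline P_0(A_n)+Ce^{-c/\lambda_1}+o(1)$.

\noindent(b) Suppose that there are $i_n\to\infty$ indices $j$ with $w_j\sqrt{2\log i_n}\ge\kappa_0-o(1)$, where $\kappa_0>0$. If $\lambda_1<2\kappa_0/\bar s$, then $P_{\lambda_1}(X\in A_n)\le\overline P_0(A_n)+o(1)$.
\end{lemma}

\begin{proof}
By inner regularity we may take $A_n$ compact and nonempty. Then $T(x)=\min_{x'\in A_n}\Delta_n(x,x')$ is Borel and a minimizer can be chosen measurably, so $P_0(T\le1)\le\overline P_0(A_n)$.

Let $\kappa,\varepsilon>0$ satisfy $\kappa\lambda_1+\varepsilon\le1$. Take a smooth nonincreasing function $H$ that equals $1$ on $(-\infty,0]$ and $0$ on $[\varepsilon,\infty)$. Let $F$ and $\dot F$ be the values of $H$ and $|H'|$ at $T(X)-\kappa(\lambda_1-\lambda)$. Differentiating $E_\lambda F$ and using (\ref{der}), we get
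\begin{equation}\label{flow}
P_{\lambda_1}(X\in A_n)-\overline P_0(A_n)\le\int_0^{\lambda_1}\big(E_\lambda[FW]-\kappa E_\lambda\dot F\big)\,d\lambda+o(1).
\end{equation}
We now drop the subscript $\lambda$ and write $\phi=\phi_n$.

Consider an interval $(v,t]$ of length $L$ and an $\F_t$-measurable $D\in L^2$ with $E[D\mid\F_v]=0$. We claim that, for every integer $k\ge0$,
\begin{equation}\label{swap}
E[FD]\le\phi(L+k)E[\dot FD_+]+C\phi(L+k)^2ED_++C\phi(L)\|D\|_2\zeta^k .
\end{equation}
Condition on $\F_v$ and put $\mu=E[D_+\mid\F_v]$. Where $\mu>0$, let $Q_\pm$ be the conditional laws of $X$ reweighted by $D_\pm/\mu$. Then $E[FD\mid\F_v]=\mu(Q_+F-Q_-F)$.

By the maximal coupling theorem (Goldstein (1979)), two random sequences can be coupled so that, simultaneously for all $j$, they differ somewhere after time $j$ with probability equal to the total variation distance between their laws after time $j$. Thus $Q_+$ and $Q_-$ have a coupling that agrees outside $(v,t+\sigma]$, where
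\[
\mu\,P(\sigma>j\mid\F_v)\le E[|D|\pi_{t,j}\mid\F_v].
\]
The right side has mean at most $C\|D\|_2\zeta^j$ by Lemma \ref{L4}(c). The two values of $T$ differ by at most $\phi(L+\sigma)\le(1+\sigma)\phi(L)$. Use Taylor's formula for $H$ on $\{\sigma\le k\}$ and its Lipschitz bound on $\{\sigma>k\}$. This proves (\ref{swap}).

(a) Let $L=2^j$ with $w_j\ge c_0$. Then $L\phi(n)/n\le\phi(L)\le\sqrt{L/n}/c_0$, so $L=o(n)$ and $\phi(L)\to0$. Cut $\mathcal T$ into intervals $I$ of length $L$, ignoring a remainder, and let $D_I=n^{-1/2}\sum_{t\in I}u_t$.

The martingale differences $(nD_I^2-\sum_{t\in I}u_t^2)/L$ are uniformly integrable (Billingsley (1968), proof of Theorem 23.1). Their average therefore tends to zero in $L^1$, and the ergodic theorem gives $\sum_ID_I^2\to\bar s$ in $L^1$. Also, $\phi(L)\sum_I|D_I|\le c_0^{-1}(\sum_ID_I^2)^{1/2}$. Summing (\ref{swap}) over $I$ gives
\[
E[FW]\le\frac{1+k}{c_0}E\dot F+C\zeta^k+o(1).
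\]
For $\lambda_1\le c_0/2$, take $1+k=[c_0/(2\lambda_1)]$, $\kappa=(1+k)/c_0$ and $\varepsilon=1/2$ in (\ref{flow}). For larger $\lambda_1$ the claim is trivial if $C$ is large.

(b) We first replace the scores by Gaussian variables. Fix a power $\nu_0$ of two and cut $\mathcal T$ into blocks of length $\nu_0$. Apply the conditional quantile transformation, given the past, to the sum of the $u_t$ over each block. Auxiliary uniform variables are added to the filtration to break ties. This yields adapted $N(0,1)$ variables $Z_1,Z_2,\dots$, each independent of the past of its block.

As $\nu_0\to\infty$, the conditional law of a normalized block sum converges in probability to $N(0,1)$, and its conditional second moment converges to one in $L^1$. This is the conditional central limit theorem for stationary ergodic martingale differences; see Dedecker and Merlev\`ede (2002). Hence $Z_i$ approximates the normalized block sum in $L^2$. The errors are martingale differences. So replacing $W$ by $W^Z=\sqrt{\nu_0/n}\sum_iZ_i$ causes an $L^2$ error that is as small as we please.

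Write $i=i_n$. Among the given indices, discard those with $\min(j,J-j)<10\log i$. The remaining set $\mathcal J$ has $|\mathcal J|\sim i$. Shorten $\mathcal T$ by $o(n)$ so that its length is a multiple of every $2^j$, $j\in\mathcal J$. For a dyadic subinterval $I$ of $\mathcal T$, let $Z_I$ be the standardized sum of the $Z$'s in $I$. Fix a small $\delta>0$, put $\tau=\sqrt{(2-\delta)\log i}$, and define
\[
\vartheta(z)=\frac{\operatorname{sign}(z)1_{\{|z|>\tau\}}}{E[|Z_1|1_{\{|Z_1|>\tau\}}]},\qquad
D_I=\frac{\sqrt{|I|/n}}{|\mathcal J|}\,\vartheta(Z_I)\quad(|I|=2^j,\ j\in\mathcal J).
\]
Then $E[Z_1\vartheta(Z_1)]=1$, $E\vartheta(Z_1)_+\le1/(2\tau)$ and $E\vartheta(Z_1)^2\le Ci^{1-\delta/2}$. Moreover,
\[
\sum_ID_I-W^Z=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}R_j,\qquad R_j=\sqrt{2^j/n}\sum_{|I|=2^j}\{\vartheta(Z_I)-Z_I\}.
\]
The Hermite expansion of $\vartheta(z)-z$ contains only degrees $m\ge3$. For nested intervals at scales $j$ and $j'$, the normalized Hermite polynomials of degree $m$ have correlation $2^{-m|j-j'|/2}$. The components of degree $m$ of $R_j$ and $R_{j'}$ therefore have correlation $2^{-(m-1)|j-j'|/2}\le2^{-|j-j'|}$. It follows that
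\[
E\Big(\sum_ID_I-W^Z\Big)^2\le\frac{3E\vartheta(Z_1)^2}{|\mathcal J|}\to0 .
\]

Now apply (\ref{swap}) to each $D_I$ with $k=\lceil|I|^{1/2}\rceil$. For $j\in\mathcal J$ we have $1/w_j\le C\tau$, $\phi(2^j)\le C\tau i^{-3}$ and $k\ge i^3$. By concavity, $\phi(|I|+k)\le(1+o(1))\phi(|I|)$. The variable $V=\sum_I\phi(|I|)(D_I)_+$ satisfies
\[
EV\le\max_{j\in\mathcal J}\frac{\bar s}{2\tau w_j}\le\kappa+o(1),\qquad\kappa:=\frac{\bar s}{2\kappa_0}\sqrt{\frac2{2-\delta}} .
\]
By independence within each scale, $\|V-EV\|_2\le\max_{j\in\mathcal J}\phi(2^j)\|\vartheta(Z_1)\|_2\to0$. The second terms of (\ref{swap}) sum to $o(EV)$, and the third terms sum to at most $C\tau i^{1/2}\zeta^{i^3}$. Hence $E[FW^Z]\le\kappa E\dot F+o(1)$.

Choose $\delta$ and $\varepsilon$ so small that $\kappa\lambda_1+\varepsilon\le1$. In (\ref{flow}), let $n\to\infty$ and then $\nu_0\to\infty$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T2}.}
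Pass to a subsequence on which $\rho_n\ge\kappa_0>0$ and $\max_jw_j$ is either bounded away from zero or tends to zero. In the first case Lemma \ref{L5}(a) applies. In the second, the index $i_n$ that attains the maximum in $\rho_n$ tends to infinity, and Lemma \ref{L5}(b) applies. Taking $h_1=h_2=0$ and the second regime for $\mathcal T$ gives the stated bound.

Suppose that some statistic satisfied (\ref{rec}). Rejecting when it exceeds $c_\gamma^2$ would meet the level condition. By contiguity, its limiting power under $P_{0,\lambda e}$ would be that of $T_n^\alpha$. The matrix $E[\partial_\theta l_\alpha U_t']=J_\alpha$ is nonsingular. Thus Le Cam's third lemma shows that $B_n$ converges to $B_d^o+\lambda\mu$, where $\mu$ is a nonzero piecewise linear function vanishing at $0$ and $1$.

Write $B_d^o=Z\mu+B^\perp$, with $Z$ a nondegenerate centered normal variable independent of $B^\perp$. The function $\pi(z)=P(\sup|z\mu+B^\perp|\le c_\gamma)$ is even, log-concave and nonconstant. It is therefore strictly negatively correlated with $Z^2$ when evaluated at $Z$. Consequently, the limiting power $1-E\pi(Z+\lambda)$ equals $\gamma+c'\lambda^2+o(\lambda^2)$ with $c'>0$. For small $\lambda$ this contradicts the bound just proved. \hfill$\Box$

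\medskip
\noindent{\bf Proof of Theorem \ref{T3}(ii) and (iii).}
Here all $J+1$ values $w_j$ equal $\Lambda_n/\sqrt n$, so Lemma \ref{L5}(b) holds with $\kappa_0=r/2$. Suppose that $s\ge1/2$; otherwise interchange the roles of the regimes. The case $h_1=h_2$ is trivial. Let $e=(h_2-h_1)/|h_2-h_1|_\I$, and take $\lambda<r/(1-s)$ with $0<2\lambda\le|h_2-h_1|_\I$. Applying the lemma to $A_n$ and to its complement gives, for every $h$,
\[
P_{h,h+\lambda e}(X\in A_n)\le\gamma+o(1),\qquad
\underline P_{h_1,h_2}(A_n)\le P_{h_1,h_2-\lambda e}(X\in A_n)+o(1).
\]
Choose $h=h_1+(1-s)(h_2-h_1-2\lambda e)$. By Lemma \ref{L4}(a), the log likelihood ratio between these two clean models is asymptotically normal with variance $s(1-s)(|h_2-h_1|_\I-2\lambda)^2$. The Neyman--Pearson lemma proves (ii) as $\lambda$ increases to its upper limit.

For (iii), note that $\psi_t=-\I^{-1/2}U_t$ when $\alpha=0$. By Le Cam's third lemma, $u'B_n(s)$ is asymptotically normal with variance $s(1-s)$. Its limiting mean is $0$ under $P_{h,h}$ and $s(1-s)|h_2-h_1|_\I$ under $P_{h_1,h_2}$. Part (i) holds under both laws by contiguity, and the level and power claims follow. \hfill$\Box$

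\bigskip
\noindent{\bf References}
\begin{description}
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. {\it Biometrika} {\bf 85}, 549--559.
\item Berkes, I., Horv\'ath, L. and Kokoszka, P. (2004). Testing for parameter constancy in GARCH$(p,q)$ models. {\it Statistics \& Probability Letters} {\bf 70}, 263--273.
\item Bhatt, S., Fang, G. and Li, P. (2022). Offline change detection under contamination. arXiv:2206.11214.
\item Billingsley, P. (1968). {\it Convergence of Probability Measures}. Wiley.
\item Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. {\it Journal of Econometrics} {\bf 52}, 115--127.
\item Cs\"org\H o, M. and Horv\'ath, L. (1993). {\it Weighted Approximations in Probability and Statistics}. Wiley.
\item Dedecker, J. and Merlev\`ede, F. (2002). Necessary and sufficient conditions for the conditional central limit theorem. {\it Annals of Probability} {\bf 30}, 1044--1081.
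\item Fearnhead, P. and Rigaill, G. (2019). Changepoint detection in the presence of outliers. {\it Journal of the American Statistical Association} {\bf 114}, 169--183.
\item Francq, C. and Zako\"\i an, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. {\it Bernoulli} {\bf 10}, 605--637.
\item Freedman, D. A. (1975). On tail probabilities for martingales. {\it Annals of Probability} {\bf 3}, 100--118.
\item Goldstein, S. (1979). Maximal coupling. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} {\bf 46}, 193--204.
\item Horv\'ath, L. and Parzen, E. (1994). Limit theorems for Fisher-score change processes. {\it IMS Lecture Notes--Monograph Series} {\bf 23}, 157--169.
\item Huber, P. J. (1965). A robust version of the probability ratio test. {\it Annals of Mathematical Statistics} {\bf 36}, 1753--1758.
\item Lee, S. and Song, J. (2009). Minimum density power divergence estimator for GARCH models. {\it TEST} {\bf 18}, 316--341.
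\item Li, M. and Yu, Y. (2021). Adversarially robust change point detection. arXiv:2105.10417.
\item Martin, R. D. and Yohai, V. J. (1986). Influence functionals for time series. {\it Annals of Statistics} {\bf 14}, 781--818.
\item McCann, R. J. (1999). Exact solutions to the transportation problem on the line. {\it Proceedings of the Royal Society A} {\bf 455}, 1341--1380.
\item McShane, E. J. (1934). Extension of range of functions. {\it Bulletin of the American Mathematical Society} {\bf 40}, 837--842.
\item Rieder, H. (1994). {\it Robust Asymptotic Statistics}. Springer.
\item Song, J. (2025). Robust tests for parameter change in conditionally heteroscedastic time series models. arXiv:2512.12946.
\item Song, J. and Kang, J. (2021). Test for parameter change in the presence of outliers: the density power divergence based approach. {\it Journal of Statistical Computation and Simulation} {\bf 91}. arXiv:1907.00004.
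\item Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. {\it Annals of Statistics} {\bf 24}, 2477--2498.
\item Tang, E. Y. N., Chen, Y., Li, M. and Yu, Y. (2026). Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\end{description}

\end{document}
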